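# The Best Gauge for a Linear Diffusion Model: A $d\log d$ Capacity Law and a Hermite Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model with affine denoisers fits a single Gaussian to its latents, but a nonlinear tokenizer can turn that Gaussian into a very different image distribution. We determine how well this learner performs with the best exactly reconstructing tokenizer of width $d$, chosen before the data distribution is known. For $\beta$-Hölder densities on $[0,1]^p$, with $\beta\le1$ and $p>4\beta$, the optimal total-variation risk from $n$ samples has order $(d\log d)^{-\beta/p}+n^{-\beta/(2\beta+p)}$. Thus the order $d^2$ fitted parameters deliver order $d\log d$ degrees of freedom, and linear diffusion can be minimax optimal. For a vocabulary of $N$ images whose probabilities are within a factor $1\pm\rho$ of uniform, we obtain leading constants as $N\to\infty$ and then $\rho\to0$. The error drops from order $\rho$ to order $\rho^2$ at $d=N/\log N$. It then drops to $\rho^4,\rho^6,\dots$ at ratios $d/N=0.449\ldots,\ 0.619\ldots,\ \dots$ given by zeros of Hermite polynomials. At fixed $\rho$, it vanishes exactly when $d\ge(1-o(1))N$.

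## 1 Introduction

A two-stage generator encodes images with a map $E$, learns the latent distribution, and decodes samples with a map $D$. Anonymous (2027) observes that replacing $(E,D)$ by $(\phi\circ E,D\circ\phi^{-1})$ preserves every reconstruction, for any measurable bijection $\phi$. That paper calls this freedom the *reconstruction gauge*. Its finite-resource theory uses Gaussian latents and linear denoisers, and attributes the statistical cost $\min\{d,d^2/n\}$ to estimating a covariance matrix.

The gauge and the linear learner interact in a way that this theory leaves open. Once the learner has converged at full rank, affine gauges have no effect on its decoded output, because Gaussian fitting is affine equivariant. Nonlinear gauges do have an effect. They change which statistics of the images are learned and how a Gaussian sample is read. We therefore ask: *how much can a linear diffusion model learn in the best gauge?*

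If the tokenizer knows the target distribution, the decoder can simply store it. We require one tokenizer to serve a whole class, so that everything specific to the target passes through the fitted Gaussian. Counting parameters suggests order $d^2$ usable degrees of freedom, while a one-hot histogram suggests $d$. Both counts are wrong. The decoder sees only one sample of the fitted Gaussian, and it must convert that sample into nonnegative probabilities.

Our contributions are the following. (1) **A width–sample law.** We prove matching bounds for Hölder densities, showing that width $d$ is worth $d\log d$ degrees of freedom. (2) **A phase diagram for finite vocabularies.** We locate infinitely many transitions and compute the leading constant between them. (3) **Matching tokenizers.** Random projections with quadrature-based decoders attain the bounds, and unequal allocation of dimensions can be optimal even for a symmetric class.

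## 2 Related Work

**Linear diffusion and latent geometry.** Gaussian scores approximate trained diffusion models over a substantial range of noise levels (Wang & Vastola, 2024). Levine & Weiss (2026) stress that a linear denoiser cannot distinguish distributions with the same first two moments. Anonymous (2027) and Chen & Zhou (2026) analyze spectral and rank limitations of latent denoisers. We optimize over all measurable encoders and decoders, and are not aware of earlier bounds for this risk.

**Simple latent models and nonparametric rates.** Fitting a full-covariance Gaussian to latent codes is an established way to generate images (Bojanowski et al., 2018; Ghosh et al., 2020). In those works the decoder is trained on the target data. Oko et al. (2023) obtain nearly minimax rates for diffusion with nonlinear score networks. Our upper bound uses affine scores and a data-independent tokenizer.

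**Positivity, moments, and sensitivity.** The obstruction behind our staircase is related to the nonexistence of nonnegative unbiased estimators (Jacob & Thiery, 2015). We quantify it with classical quadrature and moment duality (Szegő, 1975; Karlin & Studden, 1966). The continuous lower bound combines a fingerprinting argument (Dwork et al., 2015) with the hypercontractive proof of the level-two inequality (O'Donnell, 2014). Allocating fractional dimensions to features also appears in work on superposition (Elhage et al., 2022; Scherlis et al., 2022).

## 3 Problem Setup and Gauge-Optimal Risk

An *exact tokenizer of width $d$* is a pair of Borel maps $E:\mathcal X\to\mathbb R^d$ and $D:\mathbb R^d\to\mathcal X$ with $D\circ E=\mathrm{id}$.

If $Z$ has mean $\mu$ and covariance $\Sigma$, the best affine denoiser for $Z+\sqrt\tau\,\varepsilon$ is $y\mapsto\mu+\Sigma(\Sigma+\tau I)^{-1}(y-\mu)$. This is the exact denoiser of $\mathcal N(\mu,\Sigma)$. Ideal reverse diffusion, trained on $n$ independent images, therefore produces $\widehat Q=\mathcal N(\widehat\mu,\widehat\Sigma)$, where $\widehat\mu,\widehat\Sigma$ are the moments of the empirical latent law. For a class $\mathcal P$ of image distributions, define

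$$
\mathfrak L_{n,d}(\mathcal P)=\inf_{(E,D)\text{ exact}}\ \sup_{P\in\mathcal P}\ \mathbb E\,\mathrm{TV}\big(P,D_\#\widehat Q\big). \tag{1}
$$

For $n=\infty$ we use population moments and require them to be finite. Padding with zeros shows that the risk is nonincreasing in $d$.

On a finite image space, Eq. 1 with $n=\infty$ is an optimization over one gauge orbit. Changing $D$ on a null set makes every cell $D^{-1}(x)$ uncountable. The Borel isomorphism theorem then matches the cells and codewords of any two such tokenizers. If distinct images are at unit distance, TV also equals the $W_2^2$ image risk of Anonymous (2027).

## 4 Width $d$ Provides $d\log d$ Degrees of Freedom

Let $\mathcal H_\beta$ contain the densities on $[0,1]^p$ with $1/2\le P\le2$ and $|P(x)-P(y)|\le\|x-y\|^\beta$.

**Theorem 1 (Width–sample law).** *Let $0<\beta\le1$ and $p>4\beta$. For all $d\ge2$ and $2\le n\le\infty$,*

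$$
\mathfrak L_{n,d}(\mathcal H_\beta)\asymp(d\log d)^{-\beta/p}+n^{-\beta/(2\beta+p)}, \tag{2}
$$

*with constants depending only on $\beta$ and $p$.*

The second term is the minimax rate over all estimators. Hence the smallest width at which linear diffusion attains that rate has order

$$
d^\star(n)\asymp n^{p/(2\beta+p)}/\log n .
$$

This gives a resource-matched width for non-Gaussian data, derived from the image risk itself. Appendix A.2 proves the lower bound and Appendix C.2 the upper bound.

## 5 Phase Transitions for a Finite Vocabulary

To resolve constants, take $\mathcal X=\{1,\dots,N\}$ and $0<\rho\le1/4$, and set

$$
\mathcal P_N(\rho)=\{P:\ |NP(x)-1|\le\rho\text{ for all }x\},\qquad \mathfrak W_{N,d}(\rho)=\mathfrak L_{\infty,d}(\mathcal P_N(\rho)).
$$

For a sequence $d=d(N)$, we write $\mathfrak W\simeq g(\rho)$ if both $\liminf_N\mathfrak W_{N,d}(\rho)$ and $\limsup_N\mathfrak W_{N,d}(\rho)$ equal $(1+o(1))g(\rho)$ as $\rho\downarrow0$. Logarithms are natural.

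### 5.1 The Logarithmic Threshold

**Theorem 2 (First transition).**

*(a) If $d\log N/N\to\theta\in(0,1)$, then $\mathfrak W\simeq(1-\theta)\rho/2$.*

*(b) If $\liminf d\log N/N>1$ and $d=o(N)$, then $\mathfrak W\simeq\rho^2/8$.*

A generator that ignores the data has worst-case error $\rho/2$. That error can be removed to first order with about $1/\log N$ dimensions per image. Further sublinear growth of the width gives no leading-order improvement.

### 5.2 The Hermite Staircase

Write the probabilists' Hermite polynomials of even degree as $\mathrm{He}_{2j}(u)=\mathsf H_j(u^2)$. Let $\zeta_j$ be the smallest zero of $\mathsf H_j$, and put $\alpha_j=1-\zeta_j$. Then

$$
\alpha_1=0,\quad\alpha_2=\sqrt6-2\approx0.449,\quad\alpha_3\approx0.620,\quad\alpha_4\approx0.709,\qquad\alpha_j\uparrow1 .
$$

On $(\alpha_j,\alpha_{j+1}]$ define

$$
b_j(\lambda)=\frac{\lambda^{2j-1}}{4^j}\,\frac{\mathsf H_{j+1}(1-\lambda)}{\mathsf H_j(1-\lambda)}, \tag{3}
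$$

and let $\bar b_j$ be the greatest convex minorant of $b_j$ on that interval.

**Theorem 3 (Hermite staircase).** *If $d/N\to\alpha\in(\alpha_j,\alpha_{j+1})$, then $0<\bar b_j(\alpha)<\infty$ and*

$$
\mathfrak W\simeq\bar b_j(\alpha)\,(\rho/2)^{2j}. \tag{4}
$$

For example, $b_1(\lambda)=\frac12-\lambda-\frac{\lambda^2}4$ is concave, so the first step is

$$
\mathfrak W\simeq\frac{\rho^2}8\Big(1-\frac{\alpha}{\sqrt6-2}\Big),\qquad0<\alpha<\sqrt6-2 .
$$

**Corollary 4 (Vanishing error).** *For fixed $\rho$, $\mathfrak W_{N,d}(\rho)\to0$ if and only if $\liminf d/N\ge1$.*

Exact reconstruction needs one dimension, and order $\sqrt N$ dimensions suffice for the latent moments to identify $P$. Accurate generation needs $(1-o(1))N$. Appendix D proves the results of this section.

## 6 Leverage Allocation and Quadrature Decoding

This section explains the mechanism behind the proofs. Each image $x$ has a *leverage* $P(x)(E(x)-\mu)^\top\Sigma^{\dagger}(E(x)-\mu)$, and the leverages sum to at most $d$. Suppose an image has leverage $\lambda$ and its probability is multiplied by $1+f$. In whitened coordinates, the main effect is to change the variance of one coordinate $u$ from $1$ to $1+\lambda f$.

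The decoder should give that image a weight with mean $1+f$. The unbiased choice is $(u^2-1+\lambda)/\lambda$, which is negative for $|u|<\sqrt{1-\lambda}$. The nodes of the $2j$-point Gauss–Hermite rule avoid this interval exactly when $\lambda\ge\alpha_j$. Concentrating the weight near those nodes removes the negative part and preserves its low-order moments. This produces the thresholds.

The function $b_j$ is the remaining error at leverage $\lambda$. Its convex minorant appears because different images may receive different leverages. On the first step, the optimum is approached by giving leverage near $\sqrt6-2$ to some images and leverage near zero to the rest. Small leverages remain useful because an event of probability $1/N$ amplifies a variance change by a factor $\log N$.

## 7 Conclusion

The nonlinear part of the reconstruction gauge can make a linear diffusion model a minimax nonparametric estimator. Its limits are set by the sensitivity of rare Gaussian events and by the positivity of decoder probabilities.

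Our results concern a converged, full-rank learner and Borel decoders, which need not satisfy the bi-Lipschitz hypothesis of Anonymous (2027). We have not determined the exact order at the critical ratios $\alpha_j$, $j\ge2$, or extended Eq. 2 beyond the stated smoothness range.

## References

Anonymous. Reconstruction does not determine generative learnability: A theory of resource-matched visual tokenization. Submission to ICLR, 2027.

P. Bojanowski, A. Joulin, D. Lopez-Paz, and A. Szlam. Optimizing the latent space of generative networks. *ICML*, 2018.

S. Chen and J. Zhou. Information is not implementation: Known structure and generative learnability in visual latent spaces. arXiv:2611.40541, 2026.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

N. Elhage et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

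P. Ghosh, M. Sajjadi, A. Vergari, M. Black, and B. Schölkopf. From variational to deterministic autoencoders. *ICLR*, 2020.

P. Jacob and A. Thiery. On nonnegative unbiased estimators. *Annals of Statistics*, 43(2):769–784, 2015.

S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

I. Levine and Y. Weiss. Diffusion models, denoiser architecture and creativity. arXiv:2605.16415, 2026.

E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.

K. Oko, S. Akiyama, and T. Suzuki. Diffusion models are minimax optimal distribution estimators. *ICML*, 2023.

A. Scherlis, K. Sachan, A. Jermyn, J. Benton, and B. Shlegeris. Polysemanticity and capacity in neural networks. Preprint, 2022.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

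B. Wang and J. Vastola. The unreasonable effectiveness of Gaussian score approximation for diffusion models and its applications. arXiv:2412.09726, 2024.

# Appendix

Throughout, $U,U'$ are independent standard normals and $\varphi$ is their density. Constants $c,C$ may change between lines. They are absolute, except in the proof of Theorem 1, where they may depend on $\beta,p$. Whitening is performed within the affine hull of the latent law.

## A Sensitivity of the Gaussian Fit

### A.1 Reweighting and Rare Events

If a latent law $R$ has mean $0$ and covariance $I$, the Gaussian fit of $(1-\epsilon)R+\epsilon\delta_a$ is

$$
\mathcal N\big(\epsilon a,\ (1-\epsilon)(I+\epsilon aa^\top)\big). \tag{5}
$$

**Lemma 5 (Rare-event sensitivity).** *Let $Q=\mathcal N(\mu,\Sigma)$ and $Q'=\mathcal N(\mu',\Sigma')$ with $\Sigma,\Sigma'\succeq I/4$. Put $\delta=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_F$. For every Borel set $A$ and $N\ge2$,*

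$$
\big|\min\{NQ(A),2\}-\min\{NQ'(A),2\}\big|\le C\delta\log N .
$$

*Proof.* Interpolate the parameters linearly to obtain $Q_s$. The derivative $\dot\ell$ of the log-density is a polynomial of degree at most two, and

$$
\|\dot\ell\|_{L^2(Q_s)}^2=\|\Sigma_s^{-1/2}\dot\mu\|^2+\tfrac12\|\Sigma_s^{-1/2}\dot\Sigma\Sigma_s^{-1/2}\|_F^2\le8\delta^2 .
$$

Gaussian hypercontractivity gives $\|\dot\ell\|_q\le(q-1)\|\dot\ell\|_2$ for $q\ge2$. Take $q=2+\log N$. Whenever $Q_s(A)\le2/N$, Hölder's inequality gives

$$
|\partial_sNQ_s(A)|\le N(2/N)^{1-1/q}\|\dot\ell\|_q\le C\delta\log N .
$$

Integrating over $s$ proves the claim. ∎

### A.2 Lower Bound in Theorem 1

Partition $[0,1]^p$ into $N$ equal cubes. Fix a nonzero, mean-zero Lipschitz function $\chi$ on the unit cube that vanishes on the boundary and has $|\chi|\le1$. Let $\chi_i$ be its copy on cube $i$. For $\epsilon=cN^{-\beta/p}$ and $\omega\in[-1,1]^N$, the density $P_\omega=1+\epsilon\sum_i\omega_i\chi_i$ lies in $\mathcal H_\beta$. The standard Assouad argument on this family (Tsybakov, 2009) gives the term $n^{-\beta/(2\beta+p)}$ for every estimator. It remains to prove the width term.

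Fix a tokenizer and a finite $n$. With $A_i=\{\chi_i>0\}$, we have $NP_\omega(A_i)=c_0+c_1\epsilon\omega_i\le2$, where $c_1>0$. For a sample $S=(X_1,\dots,X_n)$ put

$$
F_i(S)=\min\{N(D_\#\widehat Q)(A_i),2\}.
$$

Then $2\,\mathrm{TV}\ge N^{-1}\sum_i\omega_i(c_0+c_1\epsilon\omega_i-F_i)$. Average over uniform $\omega$ and integrate by parts:

$$
2\,\mathbb E\,\mathrm{TV}\ge\frac{c_1\epsilon}3-\frac1N\sum_i\mathbb E\Big[\frac{1-\omega_i^2}2\,\partial_{\omega_i}\mathbb E_\omega F_i\Big]. \tag{6}
$$

Let $S_{-l}$ omit $X_l$. Since $\int\chi_i=0$,

$$
\partial_{\omega_i}\mathbb E_\omega F_i=\sum_{l=1}^n\mathbb E_\omega\Big[\big(F_i(S)-F_i(S_{-l})\big)\frac{\epsilon\chi_i(X_l)}{P_\omega(X_l)}\Big].
$$

Let $a_1,\dots,a_n$ be the empirically whitened latents, so that $\sum_l\|a_l\|^2\le nd$. Deleting $X_l$ is the reweighting in Eq. 5 with coefficient $-1/(n-1)$. If $\|a_l\|^2\le(n-1)/2$, Lemma 5 gives

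$$
|F_i(S)-F_i(S_{-l})|\le C\,\frac{\|a_l\|^2+\sqrt d}{n}\,\log N .
$$

Otherwise the same bound holds because $0\le F_i\le2$. Each $X_l$ lies in only one cube, so $\sum_i|\partial_{\omega_i}\mathbb E_\omega F_i|\le C\epsilon d\log N$.

Choose $N\asymp d\log d$ with a sufficiently large constant. Eq. 6 then gives $\mathbb E\,\mathrm{TV}\ge c\epsilon\asymp(d\log d)^{-\beta/p}$. This bound is uniform in $n$. It extends to $n=\infty$ because the empirical Gaussian fit converges almost surely in TV to the population fit. ∎

### A.3 Reduction to One Coordinate

For $\lambda\in[0,1]$ and a finite positive measure $\nu$ on $[0,\infty)$, define

$$
F_{\lambda,\nu}(f)=(1+\lambda f)^{-1/2}\int\exp\Big(\frac{tf}{1+\lambda f}\Big)\,\nu(dt). \tag{7}
$$

If $\nu$ is the image of $h(u)\varphi(u)\,du$ under $t=\lambda u^2/2$, the Gaussian likelihood ratio gives $F_{\lambda,\nu}(f)=\mathbb E\,h(\sqrt{1+\lambda f}\,U)$. For a prior $\Pi$, put

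$$
e_\Pi(\lambda,\nu)=\tfrac12\int\min\{|F_{\lambda,\nu}(f)-1-f|,\tfrac12\}\,\Pi(df).
$$

**Lemma 6 (Scalar reduction).** *Let $\Pi$ be symmetric and finitely supported in $[-r,r]$, with $r<\rho$. Suppose that $e_\Pi(\lambda,\nu)\ge A_0-A_1\lambda$, where $A_1\ge0$, for all $\lambda\in[0,1]$ and all $\nu\le N\cdot\mathrm{Law}(\lambda U^2/2)$. Then, for large $N$,*

$$
\mathfrak W_{N,d}(\rho)\ge A_0-A_1(1+2\rho)\,d/N-o(1),
$$

*where the $o(1)$ depends only on $N,r,\rho$.*

*Proof.* Draw $f_x\sim\Pi$ independently and let $P(x)\propto1+f_x$. The normalizing sum is $N+O(\sqrt N)$ in $L^2$, so $P\in\mathcal P_N(\rho)$ with probability $1-o(1)$. Fix a tokenizer and write $q$ for its output law. Its worst-case risk is at least

$$
\frac1{2N}\sum_x\mathbb E|Nq(x)-1-f_x|-o(1).
$$

Fix $x$ and condition on the other $f_y$. Whiten the latent law at $f_x=0$. Let $a$ be the whitened codeword of $x$ and $w_+$ the normalizing sum at $f_x=0$. Set $\lambda_x=\|a\|^2/w_+$. Since $aa^\top/w_+\preceq I$, we have $\lambda_x\le1$.

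At $f_x=f$, the fit is Eq. 5 with $\epsilon=f/(w_++f)$. The affine hull has dimension below $N$, so these parameters are within $\delta=O(N^{-1/2})$ of those of $\mathcal N(0,I+faa^\top/w_+)$.

Under the latter law, $N$ times the probability of $D^{-1}(x)$ is $F_{\lambda_x,\nu_x}(f)$. Here $\nu_x$ is the image of $N\mathbf 1_{D^{-1}(x)}\,d\mathcal N(0,I)$ under $z\mapsto\langle a,z\rangle^2/(2w_+)$. It does not depend on $f$ and satisfies the stated domination. By Lemma 5, the risk is at least

$$
\frac1N\sum_x\mathbb E\,e_\Pi(\lambda_x,\nu_x)-o(1).
$$

Finally, by Eq. 5 the leverage of $x$ under $P$ is

$$
\frac{1+f_x}{w_++f_x}\cdot\frac{(1-\epsilon)\|a\|^2}{1+\epsilon\|a\|^2}=\big(1+O(1/N)\big)\frac{(1+f_x)\lambda_x}{1+\lambda_xf_x}\ge\frac{\lambda_x}{1+2\rho}.
$$

Leverages sum to the rank of the covariance. Hence $\sum_x\lambda_x\le(1+2\rho)d$, which completes the proof. ∎

## B The Scalar Moment Problem

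Set $\xi=f/(1+\lambda f)$ and $M_\lambda(\xi)=(1+(1-\lambda)\xi)(1-\lambda\xi)^{-3/2}$. Then

$$
F_{\lambda,\nu}(f)-1-f=(1+\lambda f)^{-1/2}\Big[\int e^{t\xi}\,\nu(dt)-M_\lambda(\xi)\Big]. \tag{8}
$$

Define a linear functional on polynomials by $L_\lambda(t^k)=M_\lambda^{(k)}(0)$. It is continuous in $\lambda$, and comparing generating functions gives

$$
L_0(g)=g(0)+g'(0),\qquad L_\lambda(g)=\lambda^{-1}\mathbb E\big[(U^2-1+\lambda)\,g(\lambda U^2/2)\big]\quad(\lambda>0).
$$

### B.1 Quadrature and the Thresholds

Let $b_j^*(\lambda)$ be the supremum of $-L_\lambda(R^2)/(2j)!$ over real monic polynomials $R$ of degree $j$.

**Lemma 7 (Moment thresholds).**

*(i) If $\lambda\in(\alpha_j,\alpha_{j+1}]$, then $b_j^*(\lambda)\ge b_j(\lambda)$. Moreover, some positive measure $\nu_0$ with $j$ distinct atoms in $(0,\infty)$ agrees with $L_\lambda$ in degrees below $2j$ and satisfies*

$$
\int t^{2j}\,d\nu_0-L_\lambda(t^{2j})=(2j)!\,b_j(\lambda).
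$$

*(ii) If $j\ge2$, then $b_j^*=\infty$ on $[0,\alpha_j]$. Also $b_1^*(0)\ge1/2$.*

*Proof.* For $\lambda>0$ use the variable $s=2t/\lambda$, and put $S=U^2$ and $s_0=1-\lambda$. The $\mathsf H_j$ are the monic orthogonal polynomials of $S$, with $\mathbb E\,\mathsf H_j(S)^2=(2j)!$.

(i) Here $0<s_0<\zeta_j$. The $j$-point Gauss rule for $S$ is exact through degree $2j-1$ and has all its nodes above $s_0$. Thus, for nonzero $R$ of degree below $j$, we have $\mathbb E[(S-s_0)R^2]>0$, and also

$$
\mathbb E[(S-s_0)SR^2]=\mathbb E[(S-s_0)^2R^2]+s_0\,\mathbb E[(S-s_0)R^2]>0 .
$$

By the first inequality, $L_\lambda$ has a $j$-point Gauss rule $\nu_0$ with distinct real nodes and positive weights. By the second, its nodes are positive.

With $\gamma=\mathsf H_{j+1}(s_0)/\mathsf H_j(s_0)$, define the monic polynomial

$$
\widetilde R(s)=\frac{\mathsf H_{j+1}(s)-\gamma\mathsf H_j(s)}{s-s_0}.
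$$

It is orthogonal to all lower degrees for the weight $S-s_0$, and $\mathbb E[(S-s_0)\widetilde R^2]=-\gamma(2j)!$. Therefore $R_*(t)=(\lambda/2)^j\widetilde R(2t/\lambda)$ is monic, vanishes at the nodes of $\nu_0$, and has $L_\lambda(R_*^2)=-(2j)!\,b_j(\lambda)$. Both claims follow.

(ii) If $0<\lambda\le\alpha_j$, then $s_0\ge\zeta_j$. For $R(s)=s^j-A\,\mathsf H_j(s)/(s-\zeta_j)$, orthogonality gives

$$
\mathbb E[(S-s_0)R^2]\le\mathbb E[(S-\zeta_j)R^2]=\mathbb E[(S-\zeta_j)S^{2j}]-2A(2j)! .
$$

Let $A\to\infty$. At $\lambda=0$ and $j\ge2$, the polynomial $R=t^j+A(t-1)$ has $L_0(R^2)=-A^2$. Finally, $L_0((t-1)^2)=-1$. ∎

### B.2 A Lower Certificate

Let $\Pi_r$ put mass $1/(2j)$ at each point $f_i=-r\cos(i\pi/(2j))$, $0\le i\le2j$, with the two endpoint masses halved.

**Lemma 8 (Chebyshev prior).** *Let $g=\sum_kg_kt^k$ be monic of degree $2j$ and strictly positive on $\mathbb R$. As $r\downarrow0$, uniformly in $\lambda\in[0,1]$ and $\nu$,*

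$$
e_{\Pi_r}(\lambda,\nu)\ge(r/2)^{2j}\big[-L_\lambda(g)/(2j)!-O(r)\big].
$$

*Proof.* We may assume that the error at every $f_i$ is below $1/2$, since otherwise $e_{\Pi_r}\ge1/(16j)$. The points $\xi_i=f_i/(1+\lambda f_i)$ are increasing. Using divided differences, define

$$
\Delta u=\sum_{k=0}^{2j}g_k\,k!\,[\xi_0,\dots,\xi_k]u .
$$

The Hermite–Genocchi formula gives $\Delta(e^{t\,\cdot})=\sum_kg_kt^k\,\mathbb Ee^{t\bar\xi_k}$, where $\bar\xi_k$ is the average of $\xi_0,\dots,\xi_k$ with independent standard exponential weights. Using the same weights for every $k$ makes $\bar\xi_k\le\bar\xi_{2j}$.

Consequently, the leading term dominates for all $t\ge t_0$, where $t_0$ depends only on $g$. On $[0,t_0]$, the sum converges uniformly to $g>0$. For small $r$ we therefore have $\Delta(e^{t\,\cdot})\ge0$ for every $t\ge0$. Hence $\Delta M\ge0$ for $M(\xi)=\int e^{t\xi}d\nu$.

On the other hand, $\Delta M_\lambda=L_\lambda(g)+O(r)$. The coefficient of $u(\xi_i)$ in $\Delta u$ has absolute value

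$$
(1+O(r))\frac{(2j)!}{\prod_{l\ne i}|f_i-f_l|}=(1+O(r))\,(2j)!\,2^{2j-1}r^{-2j}\,\Pi_r(f_i),
$$

by the barycentric weight formula for Chebyshev points. Eq. 8 now gives

$$
-L_\lambda(g)-O(r)\le\Delta(M-M_\lambda)\le(1+O(r))\,(2j)!\,(2/r)^{2j}\,e_{\Pi_r}(\lambda,\nu).\qquad∎
$$

### B.3 A Matching Weight Function

**Lemma 9 (Quadrature weights).** *Fix $\lambda\in(\alpha_j,\alpha_{j+1}]$. For small $\rho$ there is a Lipschitz function $h\ge0$ with*

$$
\sup_{|f|\le\rho}\big|\mathbb E\,h(\sqrt{1+\lambda f}\,U)-1-f\big|\le2b_j(\lambda)(\rho/2)^{2j}+O(\rho^{2j+1}).
$$

*Proof.* By Lemma 7 and Eq. 8, $F_{\lambda,\nu_0}(f)-1-f=b_j(\lambda)f^{2j}+O(f^{2j+1})$. The monic Chebyshev polynomial of degree $2j$ on $[-\rho,\rho]$ has supremum norm $2(\rho/2)^{2j}$, and its lower coefficients are $O(\rho^2)$.

The map from the $j$ nodes and $j$ weights to the moments of orders $0,\dots,2j-1$ has a nonsingular, confluent Vandermonde Jacobian at $\nu_0$. These moments determine the corresponding Taylor coefficients of $F$ through an invertible triangular map.

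By the inverse function theorem, an $O(\rho^2)$ perturbation of $\nu_0$ makes the lower coefficients of the error equal to those of $b_j(\lambda)$ times the Chebyshev polynomial. The coefficient of $f^{2j}$ changes by $O(\rho^2)$, and the Taylor remainder is $O(\rho^{2j+1})$. Finally, choose $h\varphi$ to be a sum of narrow smooth bumps, with the perturbed masses, at the points $u=\sqrt{2t/\lambda}$ corresponding to the nodes. This adds an arbitrarily small error. ∎

## C Construction of the Tokenizers

### C.1 Random Projections and Weighted Decoding

Partition $\{1,\dots,N\}$ into blocks $B$ of sizes $m_B\ge3$. Choose ranks $1\le k_B\le m_B$ and put $\lambda_B=k_B/m_B$. Choose $\Lambda$-Lipschitz functions $G_B:\mathbb R\times[1/4,4]\to[0,\infty)$, where $\Lambda\ge1$. For a law $P$, write $w_x=NP(x)$, let bars denote block averages, and set

$$
\psi_x=\mathbb E\,G_B\Big(\sqrt{\lambda_Bw_x+(1-\lambda_B)\bar w_B}\;U,\ \bar w_B\Big),\qquad q^*(x)=\frac{\bar w_B\,\psi_x}{N\bar\psi_B}\qquad(x\in B).
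$$

**Lemma 10 (Synthesis).** *There is an exact tokenizer of width $\sum_Bk_B$ with the following property. For every $P$ with all $w_x\in[1/4,4]$ and all $\bar\psi_B\ge1/8$, the decoded Gaussian fit of $P$ is within $C\Lambda/\sqrt{\min_Bk_B}$ of $q^*$ in TV.*

*Proof.* **Encoder.** Fix a block and drop its subscript. Let $K=OK_0O^\top$, where $K_0$ is a rank-$k$ orthogonal projection and $O$ is Haar distributed on $SO(m)$. An $L$-Lipschitz function on $SO(m)$, in Frobenius distance, deviates from its mean by more than $t$ with probability at most $2e^{-cmt^2/L^2}$ (Meckes, 2019).

For sign vectors $a,b$, the function

$$
\sum_{x,y}a_xb_yK_{xy}^2=\operatorname{tr}\big(\operatorname{diag}(a)K\operatorname{diag}(b)K\big)
$$

is $4\sqrt k$-Lipschitz in $O$. With probability at least $3/4$, all $4^m$ such functions are within $C\sqrt k$ of their means. Those means follow from symmetry, $\mathbb EK_{xx}^2=\lambda(k+2)/(m+2)$, and $\sum_yK_{xy}^2=K_{xx}$. Each $\sqrt{K_{xx}}$ is also $1$-Lipschitz. We can therefore fix $K$ such that, for every $w\in[1/4,4]^m$, the numbers $v_x=\lambda^{-1}\sum_yK_{xy}^2w_y$ satisfy

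$$
\frac1m\sum_x|v_x-\lambda w_x-(1-\lambda)\bar w|\le\frac C{\sqrt k},\qquad\max_x\big|\sqrt{K_{xx}}-\sqrt\lambda\big|\le C\sqrt{\frac{\log m}m}. \tag{9}
$$

The columns of $K$ are almost surely distinct and nonzero, so we require this too. The latent space is the direct sum of the ranges of the projections. Encode $x$ as $\sqrt{N/\lambda}\,Ke_x$ in its own summand.

The block component $Y\in\mathbb R^m$ of the Gaussian fit has mean $\mu$ and second moment $\mathsf S$, where

$$
\mathsf S=\lambda^{-1}K\operatorname{diag}(w)K,\qquad\mathsf S_{xx}=v_x,\qquad\|\mathsf S\|_{\rm op}\le4/\lambda,\qquad\|\mu\|^2\le16/\lambda. \tag{10}
$$

**Randomized decoder.** Let $\widehat w_B$ be $\|Y\|^2/m$ clipped to $[1/4,4]$. Choose a block with probability proportional to $m_B\widehat w_B$. Within it, choose $x$ with probability proportional to $V_x=G_B(Y_x,\widehat w_B)$, or uniformly if all these weights vanish.

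We have $\operatorname{Var}(\|Y\|^2/m)\le2\operatorname{tr}(\mathsf S^2)/m^2\le32/k$. With Eq. 9, this gives $\mathbb E|\widehat w-\bar w|\le C/\sqrt k$. The block probabilities are thus within $C/\sqrt{\min_Bk_B}$ of $(m_B\bar w_B/N)_B$ in expected $\ell^1$ distance.

The vector $\widetilde Y=Y+(U'-1)\mu$ has law $\mathcal N(0,\mathsf S)$, and $m^{-1}\mathbb E\|Y-\widetilde Y\|_1\le C/\sqrt k$. The Gaussian Poincaré inequality bounds the variance of $m^{-1}\sum_xG(\widetilde Y_x,\bar w)$ by $4\Lambda^2/k$. Together with Eq. 9 and the Lipschitz bound, these estimates give

$$
\frac1m\sum_x|\mathbb EV_x-\psi_x|+\mathbb E|\bar V-\bar\psi|\le\frac{C\Lambda}{\sqrt k}. \tag{11}
$$

The within-block selection probabilities differ from $V/(m\bar\psi)$ by exactly $|1-\bar V/\bar\psi|$ in $\ell^1$. Eq. 11 therefore proves the TV bound for the randomized decoder.

**Determinism and exactness.** The fitted Gaussians have densities on the affine hull of the codewords, and these densities form a compact subset of $L^1$. They can be approximated uniformly in $L^1$ by densities that are constant on the cells of a fine grid. Under such a density, the position within a cell is uniform and independent of the cell. Its binary digits supply both a fresh uniform point of that cell and independent random bits.

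A deterministic Borel decoder can therefore simulate the randomized one to any prescribed TV accuracy. Redefining it on the codewords, a null set, makes reconstruction exact. ∎

We will compare $q^*$ with $P$ through the following identity. For $e_x=\psi_x-w_x$,

$$
q^*(x)-P(x)=\frac{\bar w_B}{N\bar\psi_B}\Big(e_x-\bar e_B\frac{w_x}{\bar w_B}\Big). \tag{12}
$$

Suppose $P\in\mathcal P_N(\rho)$ and $|e_x|\le\eta_B=O(\rho)$ on $B$. The block average of $|e_x-\bar e_B|$ is at most the standard deviation of $e$, and hence at most $\eta_B$. Thus

$$
\mathrm{TV}(P,q^*)\le\frac{1+O(\rho)}2\sum_B\frac{m_B}N\,\eta_B. \tag{13}
$$

### C.2 Upper Bound in Theorem 1

Fix $0<\kappa<1/2-2\beta/p$. For an integer $J$, let $m=J^p$. Divide $[0,1]^p$ into $m$ equal coarse cubes, and each of these into $m$ equal fine cubes. The $N=m^2$ fine cubes form the vocabulary and the coarse cubes form the blocks. Give each block rank $k=\lceil m/(\kappa\log m)\rceil$, and put $\lambda=k/m$.

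Choose the largest $J$ for which $mk+p\le d$ and $N\le n^{p/(2\beta+p)}$. Then

$$
N\asymp\min\{d\log d,\ n^{p/(2\beta+p)}\}.
$$

We may assume this minimum is large, since otherwise $\mathrm{TV}\le1$ suffices.

Let $h\varphi$ be the triangular probability density of half-width one, centered at the point $u_0>0$ that makes its second moment $1+2/\lambda$. Then $F(f)=\mathbb Eh(\sqrt{1+\lambda f}\,U)$ satisfies $F(0)=F'(0)=1$. On the support of $h$, the quantity $\lambda u^2/2$ is bounded. Eq. 7 gives $F(f)=1+f+O(f^2)$ for $|f|\le1/2$, uniformly in $m$.

Take $G(y,\bar w)=\bar w\,h(y/\sqrt{\bar w})$. Since $u_0^2/2\sim1/\lambda$, its Lipschitz constant is $m^{\kappa+o(1)}$. Moreover, $\psi_x=\bar w_BF(w_x/\bar w_B-1)$.

Apply Lemma 10 to the empirical frequencies of the fine cubes. We have $n/N\ge m^{4\beta/p}$. By Bernstein's inequality, all empirical $w_x$ are within $m^{-\beta/p}$ of their population values, except with probability $2N\exp(-cm^{2\beta/p})$.

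On that event, $w_x\in[1/4,4]$, and Hölder continuity gives $|w_x/\bar w_B-1|\le Cm^{-\beta/p}$. Hence $|\psi_x-w_x|\le CN^{-\beta/p}$. By Eq. 12 and Lemma 10, the output law on fine cubes differs from the empirical one by at most

$$
CN^{-\beta/p}+m^{\kappa-1/2+o(1)}\le CN^{-\beta/p}.
$$

Let the decoder output a uniform point of the selected cube, using the random bits from the proof of Lemma 10. The histogram estimator has expected TV error at most $CN^{-\beta/p}+\sqrt{N/n}\le CN^{-\beta/p}$, which gives Eq. 2.

For exact reconstruction, append the $p$ image coordinates to the codeword. The decoder reads them only when the first part of its input is exactly a codeword. On the event above, this has probability zero under the fitted Gaussian. ∎

## D Proofs for Finite Vocabularies

### D.1 Proof of Theorem 3

**Positivity.** Interlacing of zeros shows that $b_j>0$ on $(\alpha_j,\alpha_{j+1})$ and $b_j(\alpha_{j+1})=0$. Its limit at $\alpha_j$ is $+\infty$ for $j\ge2$ and $1/2$ for $j=1$. For any $\alpha'\in(\alpha,\alpha_{j+1})$, a line through $(\alpha',0)$ with sufficiently small negative slope therefore lies below $b_j$. Hence $0<\bar b_j(\alpha)<\infty$.

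**Lower bound.** Let $\ell$ be a supporting line of $\bar b_j$ at $\alpha$. It is decreasing, and it is nonpositive on $[\alpha_{j+1},1]$. Lemma 7 gives $\ell\le b_j^*$ on $[0,\alpha_{j+1}]$.

Fix $\eta>0$. At each point of this interval, some $g=R^2+\epsilon$, with $R$ monic of degree $j$ and $\epsilon>0$, satisfies $-L_\lambda(g)/(2j)!>\ell(\lambda)-\eta$. By continuity and compactness, finitely many such polynomials cover the interval. Lemma 8 then gives, for all small $r$ and all $\lambda,\nu$,

$$
e_{\Pi_r}(\lambda,\nu)\ge(r/2)^{2j}\big(\ell(\lambda)-2\eta\big).
$$

Apply Lemma 6, let $N\to\infty$, and then let $r\uparrow\rho$. This yields

$$
\liminf_N\mathfrak W_{N,d}(\rho)\ge(\rho/2)^{2j}\big[\ell((1+2\rho)\alpha)-2\eta\big]. \tag{14}
$$

Now let $\rho\downarrow0$ and $\eta\downarrow0$.

**Upper bound.** Fix $\eta>0$. The function $\bar b_j$ is continuous at $\alpha$ and is an infimum over two-point mixtures. So there are $\lambda_1,\lambda_2\in(\alpha_j,\alpha_{j+1}]$ and positive weights with $\gamma_1+\gamma_2=1$ such that

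$$
\sum_i\gamma_i\lambda_i<\alpha,\qquad\sum_i\gamma_ib_j(\lambda_i)\le\bar b_j(\alpha)+\eta .
$$

Use two blocks of sizes asymptotic to $\gamma_iN$. Let their rank ratios $\lambda_B$ converge to values slightly above $\lambda_i$, keeping the total width at most $d$. With $h_i$ from Lemma 9, set

$$
G_B(y,\bar w)=\mathbb E\,h_i\big(\sqrt{\lambda_i/\lambda_B}\;y+\sigma(\bar w)U'\big),\qquad\sigma(\bar w)^2=1-\lambda_i-\frac{\lambda_i}{\lambda_B}(1-\lambda_B)\bar w,
$$

where $\bar w$ is first clipped to $[1-\rho,1+\rho]$. Since $\sigma(1)^2=1-\lambda_i/\lambda_B$ is bounded away from zero, $G_B$ is well defined for small $\rho$. Its Lipschitz constant is bounded in $N$.

The added noise cancels the dependence on the block average. Writing $w_x=1+f_x$, we obtain $\psi_x=\mathbb Eh_i(\sqrt{1+\lambda_if_x}\,U)$. Lemmas 9 and 10 and Eq. 13 give

$$
\limsup_N\mathfrak W_{N,d}(\rho)\le\big(\bar b_j(\alpha)+\eta+O(\rho)\big)(\rho/2)^{2j}.\qquad∎
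$$

### D.2 Proof of Theorem 2

**Lower bounds.** The derivation of Eq. 14 applies with $j=1$, $\alpha=0$ and $\ell(\lambda)=\frac12(1-\lambda/\alpha_2)$. This proves the lower bound in (b).

For (a), let $\Pi$ be uniform on $\{\pm r\}$, take $\nu\le N\cdot\mathrm{Law}(\lambda U^2/2)$, and write $F=F_{\lambda,\nu}$. Put $t_*=(1+2\rho)\lambda\log N$. The region $t>t_*$ contributes at most

$$
N\Pr\big[(1+\rho)U^2/2>(1+2\rho)\log N\big]=o(1)
$$

to $F(r)$. Comparing the integrands on $t\le t_*$ gives $F(-r)\ge e^{-s}F(r)-o(1)$, where $s=2rt_*/(1-r^2)$. Therefore

$$
|F(r)-1-r|+|F(-r)-1+r|\ge2r-(1+r)s-o(1).
$$

Since $2r\le1/2$, truncating the errors preserves this bound. Thus

$$
e_\Pi(\lambda,\nu)\ge\frac r2\Big(1-\frac{1+2\rho}{1-r}\,\lambda\log N\Big)-o(1).
$$

Lemma 6, followed by $r\uparrow\rho$, gives $\liminf_N\mathfrak W_{N,d}(\rho)\ge(1-\theta)\rho/2-O(\rho^2)$.

**Upper bounds.** By monotonicity in $d$, we may assume that $\lambda=d/N$ satisfies $\lambda\log N\to\theta\in(0,\infty)$, with $\theta>1$ in case (b). Use the encoder of Lemma 10 with one block. Fix $\kappa\in(0,1)$ and put

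$$
T=\sqrt{2\kappa\log N},\qquad p_0=\Pr(|U|>T)=N^{-\kappa+o(1)},\qquad V_x=p_0^{-1}\mathbf 1\{|Y_x|>T\}.
$$

Decode with probabilities proportional to $V_x$, and derandomize as before. Write $w_x=1+f_x$. The following estimates are uniform over $\mathcal P_N(\rho)$. We split the indices into three groups.

1. By Eq. 10, only $O(\log^3N)$ indices have $|\mu_x|>1/\log N$. Their total weight is deterministically $o(N)$.

2. By Eq. 9, at most $N^{1/2+o(1)}$ other indices have $|v_x-1-\lambda f_x|>\log^{-2}N$. Each has $v_x\le(1+\rho)K_{xx}/\lambda=1+\rho+o(1)$, so $\mathbb EV_x\le N^{\rho/(1+\rho)+o(1)}$. Their total expected weight is $o(N)$.

3. For every remaining index, $Y_x\sim\mathcal N(\mu_x,v_x-\mu_x^2)$, and Mills' ratio gives $\mathbb EV_x=e^{\kappa\theta f_x}+o(1)$.

Outside the first group, all variances are at least $1/2$ for large $N$, by Eq. 9. The correlation matrix $\mathsf C$ of those coordinates thus has norm $O(1/\lambda)$. Expanding in Hermite polynomials and using the Schur-product bound $\|\mathsf C^{\circ l}\|_{\rm op}\le\|\mathsf C\|_{\rm op}$ for $l\ge1$ gives, for the sum over those indices,

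$$
\operatorname{Var}\Big(\frac1N\sum_xV_x\Big)\le\frac{\|\mathsf C\|_{\rm op}}{N^2}\sum_x\mathbb EV_x^2\le N^{\kappa-1+o(1)}\to0 .
$$

As after Eq. 11, the output law is therefore within $o(1)$ in TV of the law proportional to $e^{\kappa\theta f_x}$.

For (a), use Eq. 13 with $\psi_x=e^{\kappa\theta f_x}$. It gives error at most $(1-\kappa\theta)\rho/2+O(\rho^2)$. Let $\kappa\uparrow1$.

For (b), take $\kappa=1/\theta$ and $\psi_x=(1-\rho^2/4)e^{f_x}$, which defines the same normalized law. Then $|\psi_x-w_x|\le\rho^2/4+O(\rho^3)$, and Eq. 13 gives $\rho^2/8+O(\rho^3)$. ∎

### D.3 Proof of Corollary 4

If $\liminf d/N<1$, then $d\le\alpha N$ along a subsequence, for some $\alpha\in(0,1)$ different from every $\alpha_j$. The risk is nonincreasing in $d$ and nondecreasing in $\rho$. Theorem 3, applied at a sufficiently small radius, bounds it away from zero along that subsequence.

Conversely, apply Lemma 10 with one block of rank $\min\{d,N\}$ and $G(y,\bar w)=\min\{y^2,A\}$. The rank ratio tends to one. Hence $\psi_x-w_x\to0$ uniformly as $N\to\infty$ and then $A\to\infty$. Eq. 12 shows that the risk tends to zero. ∎
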